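\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,times}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\F}{\mathbf F}
\newcommand{\M}{\mathbf M}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\mean}{mean}

\title{\Large\bf When Can Dynamic Nonlinear Distortion Be Cancelled Exactly?\\
In-Band Pre-Distortion of Volterra Models With Finitely Many Delays}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a peak-limited zero-order hold modulator with sampling interval
$T$, followed by a continuous-time Volterra model with $N$ pure delays, and ask
which signals it can reproduce exactly in a band of width $B$. The distortion
need not be small, monotone or invertible. We prove that every signal lying
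inside the convex hull of the possible outputs by a margin of order
$(BT)^{1/N}\log^3(2/BT)$ is reproduced with zero in-band error. The constant
depends only on $N$, the peak output, and a bound on memory depth times
bandwidth. For $N\ge2$ the exponent $1/N$ is optimal in the worst case. We
deduce that exact in-band linearization is possible at some sampling rate if
and only if an explicit finite list of transfer functions has no common zero in
the closed band. The largest linear output amplitude is identified, up to the
same margin, by a duality formula. As $T\to0$ it tends to an upper bound valid
for all analog pre-distorters. The compensators obtained are non-causal in
general, and out-of-band emission is left to the output filter.
\end{abstract}

\section{Notation and Terminology}
\begin{tabular}{ll}
$j$ & the imaginary unit\\
$[a:b]$ & the set $\{a,a+1,\dots,b\}$\\
$\|\cdot\|_p$ & the norm of $L^p(\R)$\\
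$\ip{\lambda}{y}$ & the integral of $\lambda y$ over $\R$\\
$\hat\lambda$ & the Fourier transform of $\lambda$\\
$f_c$, $B$ & carrier frequency and bandwidth, $0<B\le f_c$\\
$\omega_c$, $\beta$ & $2\pi f_c$ and $\pi B$\\
$I$, $\bar I$ & the band $\{\omega:\ ||\omega|-\omega_c|<\beta\}$ and its closure
\end{tabular}
\vskip3mm
\noindent A {\sl signal} is a bounded measurable function $\R\to\R$. A
{\sl drive} is a sequence $w:\Z\to\mathbb C$ with $|w[n]|\le1$ for all $n$. The
space $\mathcal B$ of {\sl test functions} consists of the real
$\lambda\in L^1(\R)$ with $\hat\lambda=0$ outside $I$. Signals $y$ and $s$
{\sl agree in band} if $\ip{\lambda}{y-s}=0$ for all $\lambda\in\mathcal B$.
Their Fourier transforms then coincide on $I$ as distributions. The letters
$c,C$ denote positive constants which may change from line to line.

\section{Introduction and Motivation}
A digital pre-distorter chooses the input of a modulator so that a nonlinear
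amplifier placed after it emits a prescribed signal. We study the chain
\[
s\longrightarrow\boxed{\ \mathbf C\ }\xrightarrow{\ w[n]\ }\boxed{\ \M\ }
\xrightarrow{\ x(t)\ }\boxed{\ \F\ }\xrightarrow{\ y(t)\ }
\boxed{\ \mathbf H\ }\longrightarrow
\]
in which $\mathbf H$ selects the band $I$, the modulator is
\begin{equation}\label{eq:M}
(\M w)(t)=\re\bigl(w[\lfloor t/T\rfloor]\,e^{j\omega_ct}\bigr),
\end{equation}
and the distortion is the Volterra model
\begin{equation}\label{eq:F}
(\F x)(t)=\Psi\bigl(x(t-\tau_1),\dots,x(t-\tau_N)\bigr),\qquad
0=\tau_1<\dots<\tau_N=\tau,
\end{equation}
with $\Psi$ a real polynomial. We call $s$ {\sl attainable} if some drive $w$
makes $\F\M w$ agree with $s$ in band. An exact compensator $\mathbf C$ assigns
such a drive to each signal of interest.

This setting is due to Tanovic, Megretski, Li, Stojanovic and Osqui
\cite{T14,T15}, who take $B=1/T$ and $f_cT$ an integer. They factor the baseband
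equivalent $\mathbf S$ of the chain into a Volterra system with short memory and
a linear time invariant (LTI) system. They then design a compensator from the
approximation $\mathbf S^{-1}\approx2\mathbf I-\mathbf S$, which presumes that
the distortion is weak and that an inverse exists. Here we fix the band and
treat the sampling interval as a design parameter.

The question we answer is: which distortions can be cancelled exactly, up to
what output amplitude, and at what sampling rate?

The inversion results known to us do not address it. The $p$th order inverse
\cite{Sch} needs an invertible linear part and leaves an error of higher order.
The theorems of Landau and Miranker \cite{LM} and of Sun \cite{Sun} need
monotonicity. The compensation arguments of \cite{TL,JW} start from a system
which has an inverse. However, a pre-distorter only has to be a {\sl right}
inverse, and only in one band. We prove three results about such inverses.

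\begin{enumerate}
\item The attainable set is nearly convex. If $B\tau$ is bounded, it contains its
closed convex hull except for a boundary layer of thickness
$O((BT)^{1/N}\log^3(2/BT))$, relative to the peak output
(Theorem~\ref{th:convex}).
\item Group the monomials of $\Psi$ which are delayed copies of one another. Each
group defines a transfer function. Exact linearization is possible for some $T$
if and only if these functions have no common zero in $\bar I$, and a duality
formula then gives the largest linear amplitude in the limit $T\to0$
(Theorem~\ref{th:main}). If the groups of odd degree alone have no common zero,
the sampling rate can be far below the carrier frequency, as in \cite{T14}.
\item For $N\ge2$, the exponent $1/N$ cannot be improved
(Theorem~\ref{th:sharp}). Thus the oversampling ratio needed to come within
$\varepsilon$ of the boundary of the convex hull is, in the worst case,
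$\varepsilon^{-N}$ up to logarithmic factors.
\end{enumerate}

That fast switching convexifies a nonlinear system is the principle behind
dither \cite{ZS} and relaxed controls \cite{War}. The closest earlier work is
the relaxation theory for delayed controls of Rosenblueth, Vinter, Warga and Zhu
\cite{RV,WZ,RWZ}. It describes weak limits of controls on a bounded interval as
the switching rate grows without bound. Our problem requires infinitely many
equations to hold exactly, on the whole time axis, at one fixed rate.

The main new tool is a rounding procedure which works on many scales at once and
fits inside a single fixed point argument. It borrows three ideas: counting
fractional variables, as in the Shapley--Folkman lemma \cite{Sta}; bounding the
number of ties at a fixed point by a generic perturbation \cite{Bud}; and
partitioning a space by a random sequence of overlapping sets \cite{CKR}.

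\section{Main Result}
Let $A$ be the maximum of $|\Psi|$ on $[-1,1]^N$, and assume $A>0$. For
$\lambda\in\mathcal B$ put
\[
h_T(\lambda)=\sup_{\text{drives }w}\ip{\lambda}{\F\M w},\qquad
h_0(\lambda)=\sup_{\|x\|_\infty\le1}\ip{\lambda}{\F x}.
\]
These are the support functions of the output sets for digital and for arbitrary
analog inputs. Test functions have zero integral, so $0\le h_T\le h_0$. Every
attainable $s$ satisfies $\ip{\lambda}{s}\le h_T(\lambda)$ for all
$\lambda\in\mathcal B$. The first theorem is a converse.

\begin{theorem}\label{th:convex}
Let $W=\max(\tau,1/B)$ and $T\le W$. There is a constant $C$, depending only on
$N$ and on an upper bound for $B\tau$, such that the following holds with
\[
\delta=CA\,(T/W)^{1/N}\log^3(2W/T).
\]
If a signal $s$ satisfies
\begin{equation}\label{eq:depth}
\ip{\lambda}{s}\le h_T(\lambda)-\delta\|\lambda\|_1
\qquad\text{for all }\lambda\in\mathcal B,
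\end{equation}
then $s$ is attainable. The same is true if $\Psi$ is merely continuous.
\end{theorem}

A {\sl pattern} of degree $d\ge1$ is a system
$(\mathbf Vx)(t)=x(t-a_1)\cdots x(t-a_d)$ with $0=a_1\le\dots\le a_d$. Each
non-constant monomial in \eqref{eq:F} is a multiple of a delayed copy of exactly
one pattern. Collecting terms, we get
\begin{equation}\label{eq:GV}
(\F x)(t)=\Psi(0)+\sum_q\sum_r b_{q,r}\,(\mathbf V_qx)(t-t_{q,r}),\qquad
G_q(\omega):=\sum_rb_{q,r}e^{-j\omega t_{q,r}},
\end{equation}
where the $\mathbf V_q$ are distinct patterns, of degrees $d_q$. This is a
continuous-time counterpart of the factorization in \cite{T14}. A frequency
$\omega$ is {\sl dead} if $G_q(\omega)=0$ for all $q$.

Let $\mathcal S$ be the set of signals with spectrum in $\bar I$ and
$\|s\|_\infty\le1$. Define the {\sl largest linear amplitude} $\rho_T$ (for
$T>0$) and its convex bound $\bar\rho_T$ (for $T\ge0$) by
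\[
\rho_T=\sup\{\rho\ge0:\ \rho s\text{ is attainable for all }s\in\mathcal S\},
\qquad
\bar\rho_T=\inf_{0\ne\lambda\in\mathcal B}\
\frac{h_T(\lambda)}{\sup_{s\in\mathcal S}\ip{\lambda}{s}}.
\]
Then $\rho_T\le\bar\rho_T\le\bar\rho_0$. For the same reason, no analog
pre-distorter with $|x|\le1$ has a linear range larger than $\bar\rho_0$.

\begin{theorem}\label{th:main}
Let $\F$ be a Volterra model \eqref{eq:F}.
\begin{enumerate}
\item[(a)] If $\bar I$ contains a dead frequency, then $\bar\rho_0=0$, and hence
$\rho_T=0$ for every $T$.
\item[(b)] Otherwise there are $\sigma,T_0>0$ such that, for all $T\le T_0$, every
signal with $\|s\|_\infty\le\sigma/2$ is attainable, and
\[
(1-\delta/\sigma)\,\bar\rho_T\le\rho_T\le\bar\rho_T .
\]
If $\sum_{d_q\ \mathrm{odd}}|G_q|^2\ge g>0$ on $I$, then $\sigma$ and $T_0$ can be
chosen to depend only on $\F$, $B$ and $g$, and not on $f_c$.
\item[(c)] For fixed $\F$, $B$ and $f_c$, we have $\rho_T\to\bar\rho_0$ as $T\to0$.
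\end{enumerate}
\end{theorem}

The proofs use some standard facts about test functions. Each
$\lambda\in\mathcal B$ equals $\re(\ell e^{j\omega_ct})$, where $\ell$ has
spectrum in $[-\beta,\beta]$ and $\|\lambda\|_1\le\|\ell\|_1\le C\|\lambda\|_1$
with $C$ absolute. Indeed, since $\omega_c\ge2\beta$, we obtain $\ell$ from
$2\lambda e^{-j\omega_ct}$ by a smooth multiplier equal to $1$ on
$[-\beta,\beta]$ and to $0$ outside $[-3\beta,3\beta]$. Partition $\R$ into
intervals $J$ of length $a$. The bound $a\sup_J|f|\le\int_J|f|+a\int_J|f'|$ and
Bernstein's inequality $\|\ell'\|_1\le\beta\|\ell\|_1$ give
\begin{equation}\label{eq:bern}
\sum_Ja\sup_J|\ell^{(r)}|\le(1+a\beta)\beta^r\|\ell\|_1\qquad(r\ge0).
\end{equation}
In particular, for every signal $y$,
\begin{equation}\label{eq:local}
|\ip{\lambda}{y}|\le C(1+a\beta)\,\|\lambda\|_1\,\sup_J\frac1a\int_J|y|.
\end{equation}
We also fix a strictly positive Schwartz function $\varphi$ with spectrum in
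$(-1,1)$. (Convolve the square of a real narrow-band Schwartz function with a
Gaussian.)

\begin{proof}[Proof of Theorem~\ref{th:convex}]
Rescale time so that $W=1$. Then $\tau\le1$, and $\beta$ is bounded by a
constant. Put
\[
\varepsilon=T^{1/N},\qquad m=\lceil\log_2(1/\varepsilon)\rceil,\qquad
D=\bigcup_{i=1}^N[\tau_i,\tau_i+T].
\]
The {\sl stencil} of $t$ is the set $t-D$. It contains $t$, and also the instants
$nT$ of all samples $w[n]$ which enter $(\F\M w)(t)$. A {\sl window} is an
interval $[i,i+1)$ with $i\in\Z$.

We will use different drives on different subsets of the time axis. The first
lemma supplies subsets which split few stencils.

\begin{lemma}\label{lem:tiles}
There are $L\ge1$ and locally finite partitions $\mathcal T_0,\dots,\mathcal T_m$
of $\R$ into Borel sets, called tiles, each partition refining the previous one,
such that for every window $J$:
\begin{enumerate}
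\item[(i)] every tile has diameter at most $L$;
\item[(ii)] the set of $t\in J$ whose stencil meets two tiles of $\mathcal T_0$ has
measure at most $C\varepsilon$;
\item[(iii)] for $l<m$ and $Q\in\mathcal T_l$, the set of $t\in J$ whose stencil
lies in $Q$ and meets two tiles of $\mathcal T_{l+1}$ has measure at most
$C\varepsilon/L$;
\item[(iv)] for $Q\in\mathcal T_m$, the set $Q\cap J$ has measure at most
$C\varepsilon/L$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $\tau<\varepsilon$, stencils have diameter at most $2\varepsilon$. We can then
take $L=1$ and let $\mathcal T_l$ consist of the dyadic intervals of length
$2^{-l}$.

Suppose $\tau\ge\varepsilon$, so that $N\ge2$ and $T\le\tau$. Put
$L=\tau/\varepsilon$. We first work on the circle $\R/\tau\Z$, with normalized
measure $\mu$. For an integer $K\ge1$, let $f_K(u)$ count the representations
\[
u\equiv\theta+\sum_{i=2}^{N-1}k_i\tau_i\pmod\tau,\qquad
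|\theta|\le KT,\quad k_i\in[-K:K].
\]
This is a step function with $\int f_K\,d\mu=(2K+1)^{N-2}\,2KT/\tau$. Since
$\tau_1\equiv\tau_N\equiv0$, for $K\ge2$ and $d\in D$ we have
\[
f_{K-1}(u)\le f_K(u-d)\le f_{K+1}(u).
\]
Write each integral as a sum over level sets. For some integer $b\ge1$, the sets
$\Phi^-,\Phi,\Phi^+$ on which $f_{K-1},f_K,f_{K+1}$ respectively are at least $b$
have positive measure and satisfy
\[
\frac{\mu(\Phi^-)}{\mu(\Phi^+)}\ge\frac{\int f_{K-1}\,d\mu}{\int f_{K+1}\,d\mu}
\ge1-\frac CK,\qquad\mu(\Phi)\le CK^{N-1}T/\tau .
\]

Take independent uniform points $\xi_1,\xi_2,\dots$ of the circle. Almost surely,
finitely many of the translates $\Phi+\xi_i$ cover it. Assign each point to the
first translate containing it. Given $u$, consider the first $i$ with
$u\in\Phi^++\xi_i$. The earlier translates of $\Phi$ miss $u-D$. With probability
$\mu(\Phi^-)/\mu(\Phi^+)$ we have $u\in\Phi^-+\xi_i$, and then
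$u-D\subset\Phi+\xi_i$. So $u-D$ is split with probability at most $C/K$. Taking
expectations, we see that every Borel set $U$ has a finite partition into parts
of measure at most $CK^{N-1}T/\tau$ such that
\[
\mu\{u:\ u-D\text{ lies in }U\text{ and meets two parts}\}\le C\mu(U)/K .
\]

Put $K_l=2^{m+1-l}$. Apply this to the whole circle with $K=K_0$ to get a
partition $\mathcal P_0=\{U_1,U_2,\dots\}$. Apply it to each part of
$\mathcal P_{l-1}$ with $K=K_l$ to get $\mathcal P_l$. Let
$o_a=L\sum_{a'<a}\mu(U_{a'})$. The tiles of $\mathcal T_l$ are the non-empty sets
\[
\{t\in[o_a+nL,\ o_a+(n+1)L):\ t\bmod\tau\in U\},\qquad
n\in\Z,\quad U\in\mathcal P_l,\quad U\subset U_a.
\]
Property (i) is clear. A subset of the circle of measure $\mu_0$ lifts to a set of
measure at most $2\mu_0$ in $J$. Hence (iii) and (iv) follow from $K_m=2$ and
\[
K_l^{N-2}T/\tau\le C\varepsilon^2/\tau=C\varepsilon/L .
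\]

For (ii), the stencils split by $\mathcal P_0$ contribute at most $C\varepsilon$.
Any other split stencil lies in some $U_a$ modulo $\tau$ and straddles a point
$o_a+nL$. One such point contributes measure at most
$2\tau\mu(U_a)=2\varepsilon L\mu(U_a)$. The points relevant to $J$ lie in an
interval of length $3$. They are left endpoints of disjoint intervals of lengths
$L\mu(U_a)\le C\varepsilon^{-N}T=C$. So the numbers $L\mu(U_a)$ involved add up to
at most $3+C$, which proves (ii).
\end{proof}

Next we describe the rounding procedure. Fix drives $w^1,\dots,w^\nu$ with
outputs $y^k=\F\M w^k$, and a positive integer $R$. Let $X$ be the union of the
tiles of $\mathcal T_0$ which meet $[-R-2,R]$, and discard all tiles outside $X$.
Finitely many tiles remain. Choose a positive integer $P\le C\log(2/T)$ with
$\beta^P/P!\le\varepsilon$.

Let $\Delta$ be the simplex of probability vectors in $\R^\nu$. An
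{\sl assignment of level $l$} is a family $p=(p_Q)_{Q\in\mathcal T_l}$ with
$p_Q\in\Delta$. The tile $Q$ is {\sl pure} if $p_Q$ is a vertex of $\Delta$, and
{\sl mixed} otherwise. Put $y_p(t)=\sum_kp_{Q,k}y^k(t)$ for $t\in Q$, and let
$\Lambda p$ be the list of moments
\[
\int_{[i,i+1)\cap X}(t-i)^re^{j\omega_ct}y_p(t)\,dt,\qquad i\in\Z,\quad 0\le r<P.
\]
An assignment of level $l-1$ is also one of level $l$, each tile inheriting the
vector of its parent. A vector $\alpha\in\Delta$ is regarded as a constant
assignment, and we write $y_\alpha=\sum_k\alpha_ky^k$ on all of $\R$.

Take arrays $v^l=(v^l_{Q,k})$ of real numbers, to be chosen below. For $l\ge1$
and $p$ of level $l-1$, let $\mathcal R_l(p)$ be the set of assignments $q$ of
level $l$ which solve the linear program
\begin{equation}\label{eq:LP}
\text{maximize}\quad\Gamma(p,q)=\sum_{Q\in\mathcal T_l}\sum_kq_{Q,k}
\bigl(v^l_{Q,k}+\log p_{Q,k}\bigr)\qquad\text{subject to}\quad\Lambda q=\Lambda p .
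\end{equation}
Here $\log0=-\infty$ and $0\log0=0$. The feasible point $q=p$ has a finite value,
so a maximizer vanishes wherever $p$ does. In particular, the children of a pure
tile are pure, with the same vertex. For $\alpha\in\Delta$ with positive entries,
define $\mathcal R_0(\alpha)$ in the same way, but without the logarithm.

\begin{lemma}\label{lem:round}
The maps $\mathcal R_l$ have non-empty compact convex values and closed graphs.
For almost every choice of $v^0,\dots,v^m$ the following holds. Whenever
\begin{equation}\label{eq:chain}
p^0\in\mathcal R_0(\alpha),\qquad p^l\in\mathcal R_l(p^{l-1})\quad(1\le l\le m),
\end{equation}
each window meets at most $12(l+1)PL$ mixed tiles of $p^l$.
\end{lemma}

\begin{proof}
The values are faces of polytopes. Suppose $p_n\to p$, $q_n\to q$ and
$q_n\in\mathcal R_l(p_n)$. Then $\Lambda q=\Lambda p$. Take
$q'\in\mathcal R_l(p)$ and $0<\theta<1$, and put $q_n'=p_n+\theta(q'-p)$. Where
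$p$ is positive, $q_n'$ is positive for large $n$. Where $p$ vanishes,
$q_n'=p_n$. Thus $q_n'$ is feasible for $p_n$. Since $u\log u\to0$ as $u\to0$,
\[
\Gamma(p_n,q_n)\ge\Gamma(p_n,q_n')\longrightarrow
(1-\theta)\Gamma(p,p)+\theta\,\Gamma(p,q').
\]
The function $\Gamma$ is upper semicontinuous. Letting $n\to\infty$ and then
$\theta\to1$ gives $\Gamma(p,q)\ge\Gamma(p,q')$. So the graph is closed.

Fix a window $J$, and let $X_J$ be the union of the tiles of level $0$ which meet
$J$. By (i), $X_J$ meets at most $6L$ windows. Put $d_{-1}=0$ and
\[
d_l=\sum_{Q\in\mathcal T_l,\ Q\subset X_J}
\bigl(\#\operatorname{supp}p^l_Q-1\bigr).
\]
It suffices to show that $d_l\le d_{l-1}+12PL$.

Let $Z$ be the space of arrays $(z_{Q,k})$ which sum to zero over $k$ for each
$Q$, and which vanish unless $Q\subset X_J$ and $p^l_{Q,k}>0$. Then
$\dim Z=d_l$, and $\Lambda$ has real rank at most $12PL$ on $Z$. We may move
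$p^l$ a little in any direction of $Z\cap\ker\Lambda$. By optimality, the
functional $(v^l+\log p^{l-1})|_Z$ therefore lies in the annihilator
$Y\subset Z^*$ of $Z\cap\ker\Lambda$, and $\dim Y\le12PL$. (For $l=0$ the
logarithm is absent.)

Now fix the supports of $p^l$ and $p^{l-1}$. This determines $Z$ and $Y$, and
confines the restriction of $p^{l-1}$ to $X_J$ to a product of open simplices of
total dimension $d_{l-1}$. Hence $v^l|_Z$ belongs to a fixed smooth image of a
manifold of dimension at most $d_{l-1}+12PL$. If $d_l$ is larger than this, the
image has measure zero in $Z^*$. There are finitely many levels, supports, and
windows with $X_J\ne\emptyset$, so almost every choice of the arrays avoids all
these null sets.
\end{proof}

Fix such arrays. An assignment $p^m$ defines the drive
\begin{equation}\label{eq:w}
w[n]=\sum_kp^m_{Q,k}\,w^k[n]\ \text{ if }nT\in Q\in\mathcal T_m,\qquad
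w[n]=0\ \text{ if }nT\notin X .
\end{equation}
We claim that \eqref{eq:chain} implies, for all $\lambda\in\mathcal B$,
\begin{equation}\label{eq:err}
|\ip{\lambda}{\F\M w-y_\alpha}|\le CA\varepsilon\log^3(2/T)\,\|\lambda\|_1
+2A\int_{|t|\ge R}|\lambda|,
\end{equation}
where $C$ does not depend on $R$, $\nu$, or the drives $w^k$.

Let $J\subset[-R,R)$ be a window and $t\in J$. The stencil of $t$ lies in $X$. If
it lies in a pure tile of some level, then $(\F\M w)(t)=y^k(t)=y_{p^m}(t)$ for the
corresponding $k$. Otherwise, either it meets two tiles of level $0$, or the
deepest tile containing it is mixed and meets $J$. By Lemmas~\ref{lem:tiles} and
\ref{lem:round}, these exceptional $t$ have measure at most
\[
C\varepsilon+\sum_{l=0}^m12(l+1)PL\cdot\frac{C\varepsilon}{L}
\le C\varepsilon\log^3(2/T).
\]
So \eqref{eq:local} bounds the contribution of $\F\M w-y_{p^m}$ on $[-R,R)$. For
$y_{p^m}-y_\alpha$, use $\Lambda p^m=\Lambda\alpha$ to subtract from $\ell$ its
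Taylor polynomial of degree $P-1$ in each window. By \eqref{eq:bern}, what remains
is at most $CA\beta^P\|\lambda\|_1/P!\le CA\varepsilon\|\lambda\|_1$. This proves
\eqref{eq:err}.

Finally we remove the error. Let $E\ne\{0\}$ be a finite-dimensional subspace of
$\mathcal B$, with the $L^1$ norm. Choose $R$ so that
$\int_{|t|\ge R}|\lambda|\le\varepsilon\|\lambda\|_1$ on $E$. If the constant in
the definition of $\delta$ is large enough, independently of $E$, the right side
of \eqref{eq:err} is at most $\frac\delta2\|\lambda\|_1$ on $E$.

The unit sphere of $E$ is compact. We can therefore choose the drives
$w^1,\dots,w^\nu$, and then a compact convex set $\mathcal A\subset\Delta$ of
vectors with positive entries, so that
\[
\max_{\alpha\in\mathcal A}\ip{\lambda}{y_\alpha}\ge
h_T(\lambda)-\tfrac\delta2\|\lambda\|_1\ge
\ip{\lambda}{s}+\tfrac\delta2\|\lambda\|_1\qquad(\lambda\in E).
\]
By separation, $\{y_\alpha|_E:\alpha\in\mathcal A\}$ contains the closed ball of
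radius $\delta/2$ around $s|_E$ in $E^*$.

For arbitrary $\alpha\in\mathcal A$ and $p^m$, put
$e(\alpha,p^m)=(\F\M w-y_\alpha)|_E$, with $w$ given by \eqref{eq:w}. This is a
continuous map into $E^*$. Let $\tilde e$ be its radial retraction onto the ball
of radius $\delta/2$ around $0$. Consider the set-valued map which sends
$(\alpha,p^0,\dots,p^m)$ to
\[
\bigl\{\alpha'\in\mathcal A:\ y_{\alpha'}|_E=s|_E-\tilde e(\alpha,p^m)\bigr\}
\times\mathcal R_0(\alpha)\times\mathcal R_1(p^0)\times\dots\times
\mathcal R_m(p^{m-1}).
\]
It maps a finite-dimensional compact convex set into itself, with non-empty
convex values and a closed graph. By Kakutani's theorem it has a fixed point.
There \eqref{eq:chain} holds, so \eqref{eq:err} gives $\tilde e=e$. Therefore
\[
(\F\M w)|_E=y_\alpha|_E+e=s|_E .
\]

The set of drives is compact in the product topology, and
$w\mapsto\ip{\lambda}{\F\M w}$ is continuous by dominated convergence. We have
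shown that the closed sets $\{w:\ip{\lambda}{\F\M w-s}=0\}$,
$\lambda\in\mathcal B$, have the finite intersection property. Any drive in their
intersection attains $s$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
For $\lambda\in\mathcal B$ put $\lambda_q(t)=\sum_rb_{q,r}\lambda(t+t_{q,r})$, so
that $\hat\lambda_q=\overline{G_q}\hat\lambda$. By \eqref{eq:GV},
\begin{equation}\label{eq:adj}
\ip{\lambda}{\F x}=\sum_q\ip{\lambda_q}{\mathbf V_qx}.
\end{equation}

(a) Let $\omega_0\in\bar I$ be dead. For large $R$, choose $\omega_R$ within $1/R$
of $\omega_0$ such that $[\omega_R-1/R,\omega_R+1/R]\subset\bar I$, and put
$\lambda(t)=R^{-1}\varphi(t/R)\cos\omega_Rt$. Then $\lambda\in\mathcal B$ and
\[
h_0(\lambda)\le\sum_q\|\lambda_q\|_1\le\|\varphi\|_1\sum_q|G_q(\omega_R)|+O(1/R)
\longrightarrow0 .
\]
On the other hand, $\cos\omega_Rt$ belongs to $\mathcal S$, and
$\ip{\lambda}{\cos\omega_Rt}\to\|\varphi\|_1/2$. Hence $\bar\rho_0=0$.

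(b) We show that, for small $T$,
\begin{equation}\label{eq:sigma}
h_T(\lambda)\ge\sigma\|\lambda\|_1\qquad(\lambda\in\mathcal B).
\end{equation}
The idea is to probe $\F$ with short bursts which separate its patterns.

For the first assertion of (b), let $\mathcal Q$ index all the patterns, and let
$g>0$ be the minimum of $\sum_q|G_q|^2$ on $\bar I$. For the second, let
$\mathcal Q$ index the patterns of odd degree. Choose $\gamma>0$ with
$\gamma\beta\le1$, not exceeding any non-zero number
$|\tau_a+\tau_b-\tau_c-\tau_d|$. For the first assertion, require also
$\gamma(\omega_c+\beta)\le1$. All constants below depend only on $\F$, $B$, $g$ and
$\gamma$.

For $u\in\R$, $\xi\in[-1,1]^N$ and $\psi\in[0,2\pi]$, define a {\sl burst} $x$ by
\[
x(u-\tau_i+\theta)=\xi_i\cos(\omega_c\theta+\psi)\qquad
(i\in[1:N],\ 0\le\theta<\gamma),
\]
and $x=0$ elsewhere. Suppose $\mathbf V_q$ has offsets $a_1,\dots,a_{d_q}$; each
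is a difference of two delays. By the choice of $\gamma$, $\mathbf V_qx$ can be
non-zero at $u-\tau_i+\theta$ only if every $\tau_i+a_r$ is one of the delays. Call
such a pair $(q,i)$ admissible, and let $\xi^{q,i}$ be the product of the
corresponding coordinates of $\xi$. Every $q$ occurs in an admissible pair, and
distinct pairs give distinct monomials. By \eqref{eq:adj},
$\ip{\lambda}{\F x}$ equals
\[
H_u(\xi,\psi)=\sum_{(q,i)\text{ admissible}}\xi^{q,i}\int_0^\gamma
\lambda_q(u-\tau_i+\theta)\cos^{d_q}(\omega_c\theta+\psi)\,d\theta .
\]
Let $\kappa_q\in\{0,1\}$ be the parity of $d_q$, and put
\[
z_q(u)=\int_0^\gamma\lambda_q(u+\theta)e^{j\kappa_q\omega_c\theta}\,d\theta .
\]
The coefficient of $\xi^{q,i}e^{j\kappa_q\psi}$ in $H_u$ is $z_q(u-\tau_i)$ times a
positive number depending only on $d_q$.

All the functions $H_u$ lie in one finite-dimensional space, determined by $\F$.
On that space, $\max H-\mean H$ is continuous, positively homogeneous, and positive
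unless $H$ is constant. So it dominates a fixed multiple of the modulus of each
non-constant coefficient. Also $\int\mean H_u\,du=0$, because each $\lambda_q$ has
zero integral. Thus
\[
\int\max H_u\,du\ge c\sum_{q\in\mathcal Q}\|z_q\|_1 .
\]

Put $\Theta=2\tau+\gamma$, and place a maximizing burst at each point of
$u+\Theta\Z$. No pattern involves two bursts, so their contributions add. For some
$u\in[0,\Theta)$ the total is at least $\Theta^{-1}\int\max H_u\,du$. The resulting
input is $\re(v(t)e^{j\omega_ct})$, where $|v|\le1$ and $v$ is piecewise constant,
with jumps confined to $2N$ residues modulo $\Theta$. Replace it by $\M w$ with
$w[n]=v(nT)$. The output changes on a set of measure at most $2N^2T$ per period,
so \eqref{eq:local} gives
\begin{equation}\label{eq:burst}
h_T(\lambda)\ge c\sum_{q\in\mathcal Q}\|z_q\|_1-CT\|\lambda\|_1 .
\end{equation}

We recover $\lambda$ from the $z_q$ as in Wiener's lemma. We have
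$\hat z_q=Z_q\hat\lambda$, where
\[
Z_q(\omega)=\overline{G_q(\omega)}\int_0^\gamma
e^{j(\omega+\kappa_q\omega_c)\theta}\,d\theta .
\]
For $q\in\mathcal Q$ and $|\omega+\omega_c|\le\beta$, the integral has modulus at
least $\gamma/2$. The $Z_q$ and their first derivatives are bounded by constants.
Hence $\sum_{\mathcal Q}|Z_q|^2\ge g\gamma^2/8$ for
$|\omega+\omega_c|\le\beta+c$, with some $c<\beta$. Let $\chi$ be a smooth cutoff
supported there, equal to $1$ for $|\omega+\omega_c|\le\beta$. The functions
$\chi\overline{Z_q}/\sum_{\mathcal Q}|Z_q|^2$ and their derivatives have bounded
$L^2$ norms, so they are transforms of kernels $k_q$ with $\|k_q\|_1\le C$. The sum
$\sum_{\mathcal Q}k_q*z_q$ is the negative-frequency half of $\lambda$, and its
real part is $\lambda/2$. Therefore
$\|\lambda\|_1\le C\sum_{\mathcal Q}\|z_q\|_1$, and \eqref{eq:burst} yields
\eqref{eq:sigma}.

Choose $T_0\le W$ so that \eqref{eq:sigma} and $\delta\le\sigma/2$ hold for
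$T\le T_0$. Then every signal with $\|s\|_\infty\le\sigma/2$ satisfies
\eqref{eq:depth}. Moreover, for $s\in\mathcal S$,
\[
\ip{\lambda}{(1-\delta/\sigma)\bar\rho_Ts}\le(1-\delta/\sigma)h_T(\lambda)
\le h_T(\lambda)-\delta\|\lambda\|_1 .
\]
Theorem~\ref{th:convex} now gives (b).

(c) By (a), we may assume that no frequency in $\bar I$ is dead. It suffices to
show that $h_0(\lambda)\le h_T(\lambda)+o(1)\|\lambda\|_1$ as $T\to0$, uniformly in
$\lambda$. Indeed, \eqref{eq:sigma} then gives $h_0\le(1+o(1))h_T$, so
$\bar\rho_T\to\bar\rho_0$, and (b) applies.

Fix $\eta>0$. The delays generate a free abelian subgroup of $\R$ of finite rank.
A large box $\mathcal K$ in this group satisfies
$\#\mathcal K^-\ge(1-\eta)\#\mathcal K^+$, where
$\mathcal K^-=\bigcap_i(\mathcal K+\tau_i)$ and
$\mathcal K^+=\bigcup_i(\mathcal K+\tau_i)$. Take $\gamma\in(0,\eta]$ smaller than
all distances between distinct points of $\mathcal K^+$. Take a Poisson process of
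unit intensity on $\R\times(0,\infty)$, ordered by the second coordinate. For each
$n$, find its first point whose position $\xi$ satisfies $nT\in\xi+k+[0,\gamma)$
for some (unique) $k\in\mathcal K$. Given a Borel function $x$ with $|x|\le1$, set
\[
w[n]=x(\xi+k)\,e^{-j\omega_cnT}.
\]

Fix $t$, and let $\xi$ now be the position of the first point with
$t-\xi\in\mathcal K^++[0,\gamma+T)$. No earlier point is used by a sample in the
stencil of $t$. For small $T$, with probability at least $1-2\eta$ we have
$t-\xi=k+\theta$ with $k\in\mathcal K^-$ and $\theta\in[T,\gamma)$. Conditionally
on this event, $\theta$ is uniform, and
\[
(\M w)(t-\tau_i)=x(t-\theta-\tau_i)+O(\omega_cT)\qquad\text{for all }i.
\]
So the expectation of $(\F\M w)(t)$ differs from the average of $(\F x)(t-\theta)$
over $\theta\in[T,\gamma)$ by at most $4A\eta+o(1)$, uniformly in $t$ and $x$.
Bernstein's inequality gives
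$\|\lambda(\cdot+\theta)-\lambda\|_1\le\eta(\omega_c+\beta)\|\lambda\|_1$. Hence
\[
h_T(\lambda)\ge\ip{\lambda}{\F x}
-\bigl((4+\omega_c+\beta)A\eta+o(1)\bigr)\|\lambda\|_1 .
\]
Since $x$ and $\eta$ were arbitrary, (c) follows.
\end{proof}

\section{Examples}
Consider a cubic nonlinearity and a notch filter, connected in the two possible
orders:
\[
(\F_1x)(t)=x(t)^3+x(t-\tau)^3,\qquad(\F_2x)(t)=\bigl(x(t)+x(t-\tau)\bigr)^3,
\]
where $\omega_c\tau$ is an odd multiple of $\pi$. Both systems annihilate the
carrier, and neither has a linear part. The system $\F_1$ has one pattern, with
$G=1+e^{-j\omega\tau}$, so it cannot be linearized. The system $\F_2$ contains the
pattern $x(t)^2x(t-\tau)$, with $G=3$. At a high enough sampling rate it can be
linearized exactly over the whole band, including the notch.

Next, let $(\F x)(t)=\prod_{i=1}^Nx(t-\tau_i)$ with $N\ge2$. Solving for $x$
recursively, in steps of length $\tau_2$, produces any $\pm1$-valued output on any
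half-line $[t_0,\infty)$. Hence $h_0(\lambda)=\|\lambda\|_1$. By
Theorem~\ref{th:main}(c), this pure product has the same limiting linear amplitude
as the distortion-free system $\F x=x$.

The last example shows that the exponent in Theorem~\ref{th:convex} is optimal.

\begin{theorem}\label{th:sharp}
For each $N\ge2$ there is $c>0$ with the following property. For arbitrarily small
values of $BT$, with $f_cT=2$, there are an odd polynomial model \eqref{eq:F} with
$B\tau\le1$, $A\le2$ and $h_T\ge\frac15\|\cdot\|_1$, and a signal $s$ which is not
attainable, although
\[
\ip{\lambda}{s}\le h_T(\lambda)-c\,(BT)^{1/N}\|\lambda\|_1
\qquad\text{for all }\lambda\in\mathcal B .
\]
\end{theorem}

\begin{proof}
The delays will arrange $1/(BT)$ consecutive samples in an $N$-dimensional grid,
where mixing two drives costs the area of the interface between them. Constants
depend only on $N$. We fix a small $\eta>0$, and then a large even integer $k$. Put
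\[
T=1,\quad\omega_c=4\pi,\quad W=1/B=k^N,\quad\varepsilon=1/k,\quad
\tau_i=k^{i-1}+\tfrac12\ \ (2\le i\le N).
\]
Note that $1/W\le\varepsilon^2$. We first use the odd continuous function
\[
\Psi=\chi x_1+(1-\chi)\operatorname{sat}(x_1),\qquad
\chi=\max\bigl(0,\ 1-W^3\max_i|x_i-x_1|\bigr),
\]
where $\operatorname{sat}$ clips to $[-\frac12,\frac12]$. The delays are multiples
of the carrier period. Therefore $\F\M w=\M w$, except during a time $\tau$ after
each change of $w$.

Given $\lambda$, divide time into intervals of length $\lceil bW\rceil$ with integer
endpoints. On each, let $w$ be a constant of modulus $1$ with the phase of $\ell$ at
the left endpoint. For a small constant $b$, \eqref{eq:bern} gives
$\ip{\lambda}{\M w}\ge(\frac12-Cb)\|\ell\|_1\ge\frac13\|\lambda\|_1$. Then
\eqref{eq:local} gives $h_T(\lambda)\ge\frac14\|\lambda\|_1$ for large $k$.

Let $x_0=\cos\omega_ct$, which is the output for $w\equiv1$. Let $v(t)$ be the
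right-continuous sign of $\cos(\pi t/2W)$, and let $y^1$ be the output for the drive
$\exp(j\sqrt\varepsilon\,v(n))$. Put
\[
s=(1-\eta\varepsilon)\bigl((1-\eta)x_0+\eta y^1\bigr).
\]
Then $\ip{\lambda}{s}\le(1-\eta\varepsilon)h_T(\lambda)\le
h_T(\lambda)-\frac14\eta\varepsilon\|\lambda\|_1$. Also
\begin{equation}\label{eq:s}
s=x_0-\eta\sqrt\varepsilon\,v\sin\omega_ct+r,
\end{equation}
where $|r|$ has mean at most $C\eta\varepsilon$ on every interval of length $W$.

We claim that no output $y=\F\M w$ satisfies
\begin{equation}\label{eq:near}
|\ip{\lambda}{y-s}|\le\varepsilon^2\|\lambda\|_1
\qquad\text{for all }\lambda\in\mathcal B .
\end{equation}
The theorem follows, with $c=\eta/8$, on replacing $\Psi$ by an odd polynomial
within $\varepsilon^2$ of it on $[-1,1]^N$.

Suppose \eqref{eq:near} holds, and let $x=\M w$. Each half of a cell $[n,n+1)$ is
one carrier period. The system compares $w[n]$ with the samples $w[n-k^i-1]$ on the
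first half, and with the samples $w[n-k^i]$ on the second, for $i\in[1:N-1]$. Call a
half-cell {\sl broken} if one of its differences exceeds $W^{-2}$ in modulus. On a
broken half-cell, $\chi=0$ outside a fraction $O(1/W)$ of the time, so
$\mean y^2\le\frac13$. Define the loss of a half-cell by
\[
e=1-2\mean(yx_0)=\mean(y-x_0)^2+\bigl(\tfrac12-\mean y^2\bigr).
\]
We have $\mean x^2\le\frac12$, and $x^2-y^2\ge|x-y|\ge(x-y)^2$ pointwise. It follows
that
\begin{equation}\label{eq:loss}
\mean|x-y|\le e,\qquad|w[n]-1|^2\le4e,\qquad
e\ge\tfrac16\ \text{ on broken half-cells.}
\end{equation}

Apply \eqref{eq:near} and \eqref{eq:s} with
$\lambda=\varphi((t-u)/W)\cos\omega_ct$. Replacing $\varphi((t-u)/W)$ by its minimum
on each half-cell changes the integrals by $O(1)=O(\varepsilon^2W)$, and makes the
term with $\sin\omega_ct$ vanish. Since $e\ge0$, $\varphi>0$ and $u$ is arbitrary,
the mean of $e$ over every {\sl block} of $W$ consecutive cells is at most
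$C\eta\varepsilon$.

Identify a block with the grid $[0:k-1]^N$ through base $k$ expansions. Call an edge
{\sl cut} if the values of $w$ at its ends differ by more than $2W^{-2}$. A cut edge
$\{n,n-k^i\}$ with $i\ge1$ breaks the second half of cell $n$. A cut edge
$\{n,n-1\}$ breaks a half of cell $n+k$. By \eqref{eq:loss}, the block has at most
$C\eta k^{N-1}$ cut edges.

We use the edge isoperimetric inequality for the grid \cite{BL}: a set $S$ with
$\#S\le k^N/2$ has at least $(\#S)^{1-1/N}$ boundary edges. Delete the cut edges,
and apply it to each component of size at most $W/2$. Since $u^{1-1/N}$ is
subadditive, these components together fill a fraction at most $C\eta^{N/(N-1)}$ of
the block. We take $\eta$ so small that this is below $1/4$. The rest of the block
is one large component, on which $w$ varies by at most $2/W\le2\varepsilon^2$.

Let $z$ be a value of $w$ on the large component. By \eqref{eq:loss}, both $|z-1|^2$
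and the mean of $|w-z|^2$ over the block are at most $C\eta\varepsilon$. The
Cauchy--Schwarz inequality, applied on the small components, gives
\[
\mean|w-z|\le2\varepsilon^2+C\eta^{1+a}\sqrt\varepsilon,\qquad a=\frac1{2N-2}.
\]
The large components of two blocks which overlap by half intersect, so their values
$z$ differ by at most $4\varepsilon^2$. Let $z_0$ be the value for the block $[0,W)$,
and put $x^*=\re(z_0e^{j\omega_ct})$. Using \eqref{eq:loss} again, on the block
$[iW,(i+1)W)$ we get
\[
\mean|y-x^*|\le C\eta^{1+a}\sqrt\varepsilon+C(1+|i|)\varepsilon .
\]

Finally take $\lambda=\varphi(t/W)\cos(\pi t/2W)\sin\omega_ct$. It belongs to
$\mathcal B$, and $\hat\lambda(\pm\omega_c)=0$, so it annihilates $x^*$ and $x_0$.
The last estimate and \eqref{eq:s} give
\[
|\ip{\lambda}{y}|\le CW\bigl(\eta^{1+a}\sqrt\varepsilon+\varepsilon\bigr),\qquad
|\ip{\lambda}{s}|\ge W\bigl(c\eta\sqrt\varepsilon-C\varepsilon\bigr).
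\]
For $\eta$ small and then $k$ large, this contradicts \eqref{eq:near}.
\end{proof}

\section{Discussion}
For the models \eqref{eq:F}, once the sampling rate is free, the only obstacle to
exact in-band linearization is a linear one: a frequency removed by all the filters
$G_q$. Strong nonlinearity, loss of injectivity, and a vanishing linear part affect
only the available amplitude and the required rate. In the worst case, the exponent
of that rate is set by the number of delays, whatever the degree of the model.

The proof of Theorem~\ref{th:convex} uses the set of drive values only in
\eqref{eq:w}. Averaging phases in $[-\pi,\pi]$ instead gives the same theorem for
drives of constant modulus, such as those used in outphasing transmitters, with
$h_T$ defined over those drives.

The results have limits. They establish existence, and we do not claim that the
compensator is causal, continuous, time invariant, or cheap to compute. The drives
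are bounded but need not have finite energy, and they may place substantial power
outside $I$. The model \eqref{eq:F} must describe the hardware over the whole
bandwidth of the modulator, since the switching relies on the delays being pure.
The limit in Theorem~\ref{th:main}(c) takes the sampling rate above the carrier
frequency, and so may part (b) when patterns of even degree are needed. The system
in Theorem~\ref{th:sharp} depends on $BT$, so a fixed system may converge faster.
Finally, exact inversion at the critical rate $B=1/T$ of \cite{T14} is not decided
here.

\begin{thebibliography}{99}
\bibitem{T14} O. Tanovic, A. Megretski, Y. Li, V. M. Stojanovic, and M. Osqui,
Discrete-time models resulting from dynamic continuous-time perturbations in
phase-amplitude modulation-demodulation schemes, arXiv:1411.1328, 2014.
\bibitem{T15} O. Tanovic, A. Megretski, Y. Li, V. M. Stojanovic, and M. Osqui,
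Baseband equivalent models and digital predistortion for mitigating dynamic
continuous-time perturbations in phase-amplitude modulation-demodulation schemes,
arXiv:1510.01705, 2015.
\bibitem{Sch} M. Schetzen, Theory of $p$th-order inverses of nonlinear systems,
IEEE Trans. Circuits Syst., vol. 23, 1976.
\bibitem{LM} H. J. Landau and W. L. Miranker, The recovery of distorted
band-limited signals, J. Math. Anal. Appl., vol. 2, 1961.
\bibitem{Sun} Q. Sun, Localized nonlinear functional equations and two sampling
problems in signal processing, arXiv:1304.2664, 2013.
\bibitem{TL} J. Tsimbinos and K. V. Lever, Input Nyquist sampling suffices to
identify and compensate nonlinear systems, IEEE Trans. Signal Process., vol. 46,
1998.
\bibitem{JW} H. Jiang and P. Wilford, Digital predistortion for power amplifiers
using separable functions, arXiv:1306.0037, 2013.
\bibitem{ZS} G. Zames and N. A. Shneydor, Dither in nonlinear systems, IEEE Trans.
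Automat. Control, vol. 21, 1976.
\bibitem{War} J. Warga, Optimal Control of Differential and Functional Equations.
New York: Academic Press, 1972.
\bibitem{RV} J. F. Rosenblueth and R. B. Vinter, Relaxation procedures for time
delay systems, J. Math. Anal. Appl., vol. 162, 1991.
\bibitem{WZ} J. Warga and Q. J. Zhu, A proper relaxation of shifted and delayed
controls, J. Math. Anal. Appl., vol. 169, 1992.
\bibitem{RWZ} J. F. Rosenblueth, J. Warga, and Q. J. Zhu, On the characterization
of properly relaxed delayed controls, J. Math. Anal. Appl., vol. 209, 1997.
\bibitem{Sta} R. M. Starr, Quasi-equilibria in markets with non-convex preferences,
Econometrica, vol. 37, 1969.
\bibitem{Bud} E. Budish, The combinatorial assignment problem: approximate
competitive equilibrium from equal incomes, J. Political Economy, vol. 119, 2011.
\bibitem{CKR} G. Calinescu, H. Karloff, and Y. Rabani, Approximation algorithms for
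the 0-extension problem, SIAM J. Comput., vol. 34, 2005.
\bibitem{BL} B. Bollob\'as and I. Leader, Edge-isoperimetric inequalities in the
grid, Combinatorica, vol. 11, 1991.
\end{thebibliography}
\end{document}
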